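\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal finite-sample bounds on generalization ability for dependent, heavy-tailed data, with an application to penalized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the out-of-sample error of an extremum estimator by its in-sample error when the loss is heavy-tailed and the observations are $\beta$-mixing. The worst-case generalization gap is given, up to constants, by one explicit integral involving the sample size $n$, the VC dimension $h$, the number $\nu$ of finite moments and the mixing coefficients. Upper and lower bounds match for every mixing sequence when $\nu>2$, and under a mild regularity condition when $1<\nu\leqslant2$. For coefficients $k^{-\gamma}$ the gap has order $(h/n)^{\min\{\theta,1/2\}}$, where $\theta=\frac{\gamma}{\gamma+1}\cdot\frac{\nu-1}{\nu}$, with a logarithmic factor only at $\theta=1/2$. This improves the usual blocking bounds by powers of $h$ or $n$. We apply the results to cross-validation and to regression with an arbitrary penalty.
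\end{abstract}

\section{Introduction}

A fitted model is valuable to the extent that its fit carries over to data that played no part in the estimation. This property is its \textbf{generalization ability} (GA). Xu, Hong and Fisher (2016, Theorem~1) quantify GA by bounding the test error of an extremum estimator in terms of its training error, the sample size, the complexity of the model and the tail of the loss.

Their theorem assumes independent observations. In economic and financial data, however, heavy tails usually come with serial dependence, and they name mixing time series and panels as directions for further work. The two features interact, because rare large losses are harder to detect when they arrive in long spells. This paper determines the order of their joint cost.

\subsection{Traditional approaches to heavy tails and dependence}

For independent data, VC inequalities under a moment condition are due to Vapnik (1998). Cortes, Greenberg and Mohri (2019) give complete proofs, and Cortes, Mohri and Suresh (2021) give margin versions. Related inequalities appear in Panchenko (2003) and Portier (2026) for VC-subgraph classes, and in Gin\'e and Koltchinskii (2006) and Baraud (2016) for bounded VC-major classes.

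For dependent data the standard device is blocking (Yu, 1994). The closest result that we know is that of McDonald, Shalizi and Schervish (2017), who use it to extend the heavy-tailed VC inequality to $\beta$-mixing series. Blocking replaces $n$ by a number of nearly independent blocks. For mixing coefficients $k^{-\gamma}$ this number has order $n^{\gamma/(\gamma+1)}$. With two or more moments the resulting bound is $h^{1/2}n^{-\gamma/(2\gamma+2)}$, up to logarithms.

This loss can be avoided in other settings. Doukhan, Massart and Rio (1995) and Rio (1998) prove uniform central limit theorems for fixed classes with an integrable envelope. Deb and Mukherjee (2024) obtain rates under bracketing conditions, and Ziemann et al.\ (2024) treat the square loss. A moment condition on each individual loss supplies neither an envelope nor brackets.

\subsection{Major results and contribution}

Our \textbf{first contribution} is a VC inequality for dependent, heavy-tailed data. The classical complexity term can be written as
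\[
\frac hn\ln\frac{en}h=\int_0^1\min\Big\{1,\frac{h}{nu}\Big\}\,du .
\]
Dependence enters by multiplying $h$, inside this integral, by the lag at which the mixing coefficients fall to $u$. Theorem~1 bounds the population error in this way, and Theorem~2 bounds the test error.

Our \textbf{second contribution} is a matching lower bound, attained by extremum estimators on stationary sequences (Theorem~3). For $\nu>2$ it yields a necessary and sufficient condition for the rate $\sqrt{h/n}$ to survive dependence.

Our \textbf{third contribution} extends the cross-validation and $\mathcal L_2$-consistency results of Xu et al.\ to dependent data, without Gaussian errors.

Several ideas come from earlier work. The inverse mixing function, and examples built from long spells, are used by Doukhan, Massart and Rio (1994, 1995). Rio (1998) combines maximal coupling with symmetrization, and Merlev\`ede, Peligrad and Rio (2009) decouple recursively. We sort the coupling errors by lag and apply a local maximal inequality to each group, using the fact that errors at long lags have small total mass.

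Section~2 states the bounds, Section~3 treats penalized regression and Section~4 concludes. All proofs are in the Appendix.

\section{Generalization ability and error bounds under dependence}

\subsection{Errors, assumptions and effective complexity}

\begin{defn}[Population, training and generalization errors]
The observations $z_1,z_2,\ldots$ take values in a Polish space and each has law $P$. A model $b\in\Lambda$ has a measurable loss $Q(b|z)\geqslant0$. Write $\R(b)=\int Q(b|z)\,dP$ and $\|Q(b)\|_\nu=(\int Q(b|z)^\nu dP)^{1/\nu}$. Let $\R_n(b)$ be the average loss on $z_1,\ldots,z_n$. Let $\R_t(b)$ and $\R_s(b)$ be the average losses on fixed training and test sets of sizes $n_t$ and $n_s$. The extremum estimator $b_{train}$ is a measurable minimizer of $\R_t$. Its \textbf{empirical training error} (eTE) is $\R_t(b_{train})$ and its \textbf{empirical generalization error} (eGE) is $\R_s(b_{train})$.
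\end{defn}

\noindent\textbf{Assumptions}
\begin{enumerate}
\item[\textbf{A1.}] There are numbers $1=\beta_0\geqslant\beta_1\geqslant\cdots\geqslant0$ such that, for all $j,k\geqslant1$, the joint law of $(z_i)_{i\leqslant j}$ and $(z_i)_{i\geqslant j+k}$ differs from the product of their laws by at most $\beta_k$ on every event.
\item[\textbf{A2.}] The sets $\{z:Q(b|z)>t\}$, for $b\in\Lambda$ and $t\in\mathbb R$, have VC dimension at most $h$, where $h\geqslant1$.
\item[\textbf{A3.}] For some $\nu\in(1,\infty)$ and all $b$, we have $0<\|Q(b)\|_\nu\leqslant\tau\R(b)<\infty$. Every loss is a limit, pointwise and in $L_\nu(P)$, of losses from a fixed countable subfamily.
\item[\textbf{A4.}] (Only if $\nu\leqslant2$.) There is $\kappa$ such that $\beta_{\lfloor j/2\rfloor}/\beta_j\leqslant\kappa\,\beta_{\lfloor k/2\rfloor}/\beta_k$ whenever $j\leqslant k$ belong to $\{1,2,4,\ldots\}$ and $\beta_k>0$.
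\end{enumerate}

A1 does not require stationarity, and it passes to subsequences. It also passes to concatenations of independent sequences, so it covers panels of independent units with a common marginal law. A4 says that the decay per doubling of the lag does not slow down by an unbounded factor. It holds for every positive regularly varying sequence. For $k_0\geqslant1$ and $\gamma>0$, it holds with $\kappa=e$ for $\one\{k<k_0\}$, $\min\{1,(k_0/k)^\gamma\}$ and $\exp\{-(k/k_0)^\gamma\}$.

Throughout, $\nu'=\nu/(\nu-1)$. The positive constants $c,C$ depend only on $\nu$ and, when $\nu\leqslant2$, on $\kappa$.

\begin{defn}[Effective complexity]
For $0<u<1$ put
\[
w(u)=\#\{k\geqslant0:\beta_k>u\},\qquad \phi(u)=\min\Big\{1,\frac{h\,w(u)}{nu}\Big\},
\]
and define
\[
\Delta(n,h)=\Big(\int_0^1\phi(u)^{\min\{1,\nu'/2\}}\,du\Big)^{1-1/\nu}.
\]
For an integer $m\geqslant1$, the confidence term is
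\[
\varsigma_m(n,x)=\Big(\frac{mx}n\Big)^{1-1/\nu}+\Big(\frac xn\,\|w\wedge m\|_{L_{\nu/(\nu-2)}(0,1)}\Big)^{1/2},
\]
where the second summand is omitted if $\nu\leqslant2$.
\end{defn}

\subsection{Upper bounds for the population and generalization errors}

\begin{thm}[The VC inequality under dependence]
Assume A1--A4 and $n\geqslant h$, and let
\[
Z=\sup_{b\in\Lambda}\frac{(\R(b)-\R_n(b))_+}{\|Q(b)\|_\nu}.
\]
Then $\E Z\leqslant C\Delta(n,h)$. Moreover, for $m\geqslant1$ and $\eta\in(0,1)$, with probability at least $1-\eta-n\beta_m/m$,
\[
Z\leqslant C\{\Delta(n,h)+\varsigma_m(n,\ln(e/\eta))\}.
\]
\end{thm}

Direct integration gives Table~1. In its three cases $w(u)$ has order $1$, $\ln(e/u)$ and $u^{-1/\gamma}$.

\begin{table}[h]
\centering
\caption{Order of $\Delta(n,h)$ for fixed $\nu,\gamma$, with $\ell=\ln(en/h)$ and $\theta=\frac{\gamma}{\gamma+1}\cdot\frac{\nu-1}{\nu}$}
\medskip
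\begin{tabular}{lll}
\toprule
Dependence & Regime & $\Delta(n,h)$\\
\midrule
independent & $\nu\leqslant2$ & $(h\ell/n)^{1-1/\nu}$\\
 & $\nu>2$ & $(h/n)^{1/2}$\\
$\beta_k=e^{-k}$ & $\nu\leqslant2$ & $(h\ell^2/n)^{1-1/\nu}$\\
 & $\nu>2$ & $(h/n)^{1/2}$\\
$\beta_k=k^{-\gamma}$ & $\theta<1/2$ & $(h/n)^{\theta}$\\
 & $\theta=1/2$ & $(h/n)^{1/2}\ell^{1-1/\nu}$\\
 & $\theta>1/2$ & $(h/n)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Two comparisons with blocking are instructive.
\begin{itemize}
\item (\textit{Sample size}) If $\gamma=2$ and $\nu=6$, blocking gives $h^{1/2}n^{-1/3}$ up to logarithms. Theorem~1 gives $h^{1/2}n^{-1/2}$.
\item (\textit{Complexity}) If $\gamma=1$ and $\nu=2$, blocking gives $h^{1/2}n^{-1/4}$ up to logarithms, which is useful only for $h\ll\sqrt n$. Theorem~1 gives $(h/n)^{1/4}$.
\end{itemize}

\begin{thm}[The upper bound of the eGE]
Assume A1--A4 and $n_t\geqslant h$. Let the test indices be consecutive, and let every training index be at distance at least $m$ from them. Then
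\begin{equation}\label{ege}
\R_s(b_{train})\leqslant\frac{1+\rho_s}{1-\rho_t}\,\R_t(b_{train})
\end{equation}
holds in each of the following forms, provided $\rho_t<1$.
\begin{enumerate}
\item[(a)] With probability at least $1-2\eta-3\beta_m$, for
\[
\rho_t=C\tau\Delta(n_t,h)/\eta,\qquad \rho_s=C\tau\Delta(n_s,1)/\eta .
\]
\item[(b)] With probability at least $1-2\eta-\{3+(n_t+n_s)/m\}\beta_m$, for
\[
\rho_t=C\tau\{\Delta(n_t,h)+\varsigma_m(n_t,\ln(e/\eta))\},\qquad
\rho_s=C\tau\,\varsigma_m\big(n_s,\eta^{-1/(\min\{\nu,2\}-1)}\big).
\]
\end{enumerate}
\end{thm}

For independent data one takes $m=1$, and (b) has the form of the bound of Xu et al. Two features of their statement cannot be kept even then. Its denominator does not depend on the tail, which Theorem~3 rules out for $\nu<2$. Its light-tailed remainder has order $1/n_s$, which the central limit theorem rules out when $n_t\gg n_s$.

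\begin{cor}[The upper bound of the eGE under cross-validation]
Split the sample into $K$ consecutive folds of size $n_s$. In each round, train on the observations at distance at least $m$ from the test fold, and let $n_t\geqslant h$ be the smallest training size. If $\rho_t<1$, then \eqref{ege} holds between the averaged eGE and the averaged eTE, with the failure probabilities of Theorem~2 multiplied by $K$.
\end{cor}

\subsection{The lower bound}

\begin{thm}[Optimality]
Let $\nu>1$ and $n\geqslant h\geqslant2$. Let $1=\beta_0\geqslant\beta_1\geqslant\cdots\geqslant0$ be arbitrary, subject to A4 if $\nu\leqslant2$. There are a strictly stationary sequence and a finite family of losses satisfying A1--A3, with $1\leqslant\R(b)\leqslant\|Q(b)\|_\nu\leqslant2$, such that every minimizer $b_{train}$ of $\R_n$ satisfies
\[
\R(b_{train})-\R_n(b_{train})\geqslant c\,\Delta(n,h),
\]
both in expectation and with probability at least $c$. For a test set at distance more than $n$, also $\E(\mathrm{eGE}-\mathrm{eTE})\geqslant c\,\Delta(n,h)$.
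\end{thm}

\begin{itemize}
\item (\textit{Exact orders}) Every entry of Table~1 is the worst-case order, logarithms included. Geometric mixing costs a logarithm when $\nu\leqslant2$ and only a constant when $\nu>2$.
\item (\textit{When dependence is harmless}) Let $\nu>2$. By Theorems~1 and~3 and monotone convergence, the worst-case expected gap is $O(\sqrt{h/n})$ if and only if
\[
\int_0^1\big(w(u)/u\big)^{\nu'/2}\,du<\infty .
\]
\end{itemize}

\section{Finite-sample and asymptotic properties of penalized regression}

Let $z=(y,\mathbf x)$ with $\mathbf x\in\mathbb R^p$, and let $Q(b|z)=(y-\mathbf x^Tb)^2$. Let $\Lambda$ consist of the vectors with at most $d$ nonzero entries, where $1\leqslant d\leqslant p$. Then $b_{train}$ is OLS if $d=p$ and best-subset least squares otherwise, so $p$ may exceed the sample size. Suppose that the population least squares coefficient $b_0$ lies in $\Lambda$. Put $\sigma^2=\R(b_0)$, $\|b\|_\Sigma^2=\E(\mathbf x^Tb)^2$ and $\widetilde n=\min\{n_t,n_s\}$.

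Let $b_{pen}\in\Lambda$ satisfy $\R_s(b_{pen})\leqslant\R_s(b_{train})$. This holds for any penalty, convex or not, whose weight is chosen by validation from a set containing zero.

\begin{cor}[$\mathcal L_2$ distance and consistency]
A2 holds with some $h\leqslant Cd\ln(ep/d)$. Assume A1, A3, A4 and $\widetilde n\geqslant h$, and split the sample as in Theorem~2. If $r=C\tau\Delta(\widetilde n,h)/\eta\leqslant1/2$, then with probability at least $1-4\eta-3\beta_m$,
\[
\|b_{pen}-b_0\|_\Sigma\leqslant4\sigma\sqrt r,\qquad \|b_{pen}-b_{train}\|_\Sigma\leqslant8\sigma\sqrt r .
\]
\end{cor}

For a fixed sequence $\beta_k\to0$, dominated convergence gives $\Delta(n,h)\to0$ as $h/n\to0$. Hence, for bounded $\tau$ and $\sigma$, the estimate $b_{pen}$ is consistent whenever $d\ln(ep/d)/\widetilde n\to0$ and $m\to\infty$. The corollary makes no use of the curvature of the square loss, and we do not claim that its rate is optimal.

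\section{Conclusion}

The integral $\Delta(n,h)$ gives the worst-case generalization gap of extremum estimators under heavy tails and $\beta$-mixing. Three questions remain open here. We have not computed the constants, we have not shown that the dependence on the confidence level is optimal, and we do not know whether A4 can be dropped for $\nu\leqslant2$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Baraud, Y. (2016). Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. \emph{Electron. J. Stat.} 10.

Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Math. Centre Tracts 112.

Cortes, C., Greenberg, S. and Mohri, M. (2019). Relative deviation learning bounds and generalization with unbounded loss functions. \emph{Ann. Math. Artif. Intell.} 85.

Cortes, C., Mohri, M. and Suresh, A. T. (2021). Relative deviation margin bounds. \emph{ICML}.

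Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv preprint.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30.

Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31.

Gin\'e, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.} 34.

Goldstein, S. (1979). Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete} 46.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33.

McDonald, D. J., Shalizi, C. R. and Schervish, M. (2017). Nonparametric risk bounds for time-series forecasting. \emph{J. Mach. Learn. Res.} 18.

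Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. \emph{High Dimensional Probability V}.

Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. \emph{Ann. Probab.} 31.

Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Rio, E. (1998). Processus empiriques absolument r\'eguliers et entropie universelle. \emph{Probab. Theory Related Fields} 111.

Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

Vapnik, V. N. (1998). \emph{Statistical Learning Theory}. Wiley.

Xu, N., Hong, J. and Fisher, T. C. G. (2016). Finite-sample and asymptotic analysis of generalization ability with an application to penalized regression. arXiv:1609.03344.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.

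Ziemann, I., Tu, S., Pappas, G. J. and Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. \emph{ICML}.
\par}

\section*{Appendix}

We use Sauer's lemma, symmetrization, Dudley's entropy bound in $L_2$, the Khintchine and von Bahr--Esseen inequalities, and the following four results. The first three hold under A1 and can be found in Rio (2017, Chapters 1 and 5).
\begin{enumerate}
\item[(T1)] (Berbee, 1979.) Successive blocks at distance at least $k$ from one another can be coupled with mutually independent blocks having the same individual laws. The first is unchanged, and each other block is changed with probability at most $\beta_k$.
\item[(T2)] (Goldstein, 1979.) There is a copy $(z_i^*)_{i>j}$ of $(z_i)_{i>j}$, independent of $(z_i)_{i\leqslant j}$, with $\Pr(z^*_{j+k}\ne z_{j+k})\leqslant\beta_k$ for all $k\geqslant1$.
\item[(T3)] $|\mathrm{cov}(f(z_i),f(z_{i+k}))|\leqslant2\int_0^{\beta_k}q_f(u)^2du$, where $q_f$ is the decreasing rearrangement of $|f|$ under $P$.
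\item[(T4)] (Klein and Rio, 2005.) Let $Y_c$ be independent centered processes on a countable index set, with $|Y_c(f)|\leqslant B$ and $\sum_c\mathrm{var}\,Y_c(f)\leqslant V$. Then $W=\sup_f|\sum_cY_c(f)|$ is at most $2\E W+C(\sqrt{xV}+xB)$ with probability at least $1-e^{-x}$.
\end{enumerate}
By A3 we may take $\Lambda$ countable. Let $\mathcal F=\{Q(b|\cdot)/\|Q(b)\|_\nu\}$. Let $\mathcal C$ consist of the level sets in A2 and the empty set. Its VC dimension is still at most $h$, since high level sets miss any given finite set. Call a countable class of functions into $[0,1]$ \emph{admissible} if all its sets $\{g>t\}$, $t>0$, lie in $\mathcal C$.

\subsection*{Step 1: a maximal inequality for independent clusters}

The published bounds for VC-major classes contain extra logarithms, so we prove the version that we need.

\begin{lem}
Let $\mu$ be a probability measure. Consider chains $A_0\supseteq\cdots\supseteq A_{J-1}$ in $\mathcal C$ with $\sum_k4^k\mu(A_k)\leqslant2$, and the distance $D(A,A')=\sum_k4^k\mu(A_k\triangle A_k')$. For $0<r\leqslant4$, an $r$-separated family has at most $\exp\{ChJ\ln^2(8/r)\}$ members.
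\end{lem}

\begin{proof}
Fix $\delta\in(0,1/2]$ and put $H=12h\ln(11/\delta)$, $L=H/\delta$ and $\lambda_k=LJ4^k$. Group the chains by the integers $a_k=\lceil\lambda_k\mu(A_k)\rceil$. Since $a=\sum a_k\leqslant(2L+1)J$, there are at most $\{e(2L+2)\}^J\leqslant e^{CHJ}$ groups.

Take $N$ separated chains from one group. For $\mathbf m\in\{0,1,\ldots\}^J$, draw $m_k$ points at each level $k$, all independent with law $\mu$. Let $\psi(\mathbf m)$ be the probability of the event $E$ that one of the chains contains, for every $k$, the level-$k$ points in its set $A_k$. Put
\[
\Xi(y)=\sum_{\mathbf m}\psi(\mathbf m)\prod_k\frac{y_k^{m_k}}{m_k!},\qquad F_k=\frac{\partial\ln\Xi}{\partial y_k}.
\]
We claim that
\begin{equation}\label{der}
F_k\leqslant F_{k-1}\leqslant\cdots\leqslant F_0\leqslant1,\qquad (1-\delta)F_k\leqslant H/y_k+a_k/\lambda_k .
\end{equation}
The first part follows from nesting, which gives $\psi(\mathbf m+e_k)\leqslant\psi(\mathbf m+e_{k-1})\leqslant\psi(\mathbf m)$.

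For the second part, let $x_1,\ldots,x_m$ be the level-$k$ points, with $m=m_k\geqslant2$. Let $B$ be the first of the $N$ sets $A_k$ that contains $x_1,\ldots,x_{\lceil m/2\rceil}$, or the empty set if none does. Integrating over $x_m$ gives
\[
\Pr(E,\ x_m\in B)\leqslant(a_k/\lambda_k)\,\psi(\mathbf m-e_k).
\]
Given $E$, the $x_i$ are exchangeable. The class $\mathcal C$ has at most $\Pi=\{e(1+m/h)\}^h$ traces on them. Under a random ordering, a trace omitting at least $i$ points contains the first $\lceil m/2\rceil$ with probability at most $2^{-i}$. So $B$ omits on average at most $\sum_{i\geqslant1}\min\{1,\Pi2^{-i}\}\leqslant\log_2\Pi+2$ points. These lie among the last $\lfloor m/2\rfloor\geqslant m/3$ positions, which play symmetric roles. Thus
\[
m\Pr(x_m\notin B\mid E)\leqslant11h\ln\{e(1+m/h)\}\leqslant\delta m+H .
\]
It follows that $\{(1-\delta)m-H\}\psi(\mathbf m)\leqslant m(a_k/\lambda_k)\psi(\mathbf m-e_k)$, which is trivial for $m\leqslant1$. Summing with the weights of $\Xi$ proves \eqref{der}.

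Starting from $\Xi(0)=1$, raise $y_0,y_1,\ldots$ in turn to $\lambda_0,\lambda_1,\ldots$. While $y_k$ moves, \eqref{der} gives $\lambda_kF_k\leqslant B_k$, where $B_0=LJ$ and $B_k=8(H+a_{k-1})$. Use this for $y_k\leqslant\lambda_kH/B_k$, and the second part of \eqref{der} afterwards. Since $\sum B_k\leqslant CLJ$, concavity of the logarithm gives
\[
\ln\Xi(\lambda)\leqslant\sum_k\{H+2H\ln(B_k/H)+(1+2\delta)a_k\}\leqslant a+CHJ\ln(1/\delta).
\]
On the other hand, Bonferroni's inequality for $\psi$ gives
\[
\Xi(\lambda)\geqslant\sum_Ae^{\sum_k\lambda_k\mu(A_k)}-\sum_{\{A,A'\}}e^{\sum_k\lambda_k\mu(A_k\cap A_k')}
\geqslant Ne^{a-J}-\tfrac12N^2e^{a-LJr/2}.
\]
Hence $\ln N\leqslant LJr/2-J$ implies $\ln N\leqslant C_1HJ\ln(1/\delta)$. Take $\delta=c_1r^2$, with $c_1$ so small that $LJr/2-J\geqslant C_1HJ\ln(1/\delta)+1$. A group then cannot contain $\lfloor e^{LJr/2-J}\rfloor$ separated chains, so the implication applies to the whole group. Summing over groups finishes the proof.
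\end{proof}

\begin{lem}
Let $\xi_c$ be finitely many independent random measures, each a sum of at most $d$ unit point masses, and let $\hat\mu=\sum_c\xi_c$. Let $\mathcal G$ be admissible, with $\E\hat\mu(1)\leqslant M$ and $\E\hat\mu(g^2)\leqslant v$ for all $g\in\mathcal G$, where $v>0$. With $H=h\ln(e+M/v)$,
\[
\Big\|\sup_g|\hat\mu(g)-\E\hat\mu(g)|\Big\|_2\leqslant C(\sqrt{dHv}+dH).
\]
\end{lem}

\begin{proof}
Condition on the $\xi_c$, and suppose $\hat M=\hat\mu(1)>0$. Put $\mu=\hat\mu/\hat M$, $\hat v=\max\{v,\sup_g\hat\mu(g^2)\}$, $\sigma^2=\min\{1,\hat v/\hat M\}$ and $J=\lceil\log_2(2/\sigma)\rceil$. Let $X(g)=\sum_c\varepsilon_c\xi_c(g)$, with independent random signs. By Cauchy--Schwarz, $X/(d\hat M)^{1/2}$ is sub-Gaussian for the $L_2(\mu)$ metric. Write
\[
g=\int_0^\sigma\one\{g>t\}\,dt+\int_\sigma^{2\sigma}\sum_{k<J}2^k\one\{g>2^kt\}\,dt .
\]
For $t\geqslant\sigma$ the sets $A_k=\{g>2^kt\}$ form a chain with $\sum4^k\mu(A_k)\leqslant4/3$. The functions $\sum2^k\one_{A_k}$ have squared norms at most $8$ and squared distances at most $4D(A,A')$. Apply Dudley's bound and Lemma~1 to both integrands, using chains of length one for the first. This gives
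\[
\E_\varepsilon\sup_gX(g)^2\leqslant Cd\hat M\sigma^2hJ\leqslant Cdh\,\hat v\ln(e+\hat M/\hat v).
\]
The right side is jointly concave in $(\hat v,\hat M)$. By symmetrization and Jensen's inequality, the norm in the lemma is at most $C(dH\,\E\hat v)^{1/2}$. The same bound holds for the admissible class $\{g^2\}$, because $g^4\leqslant g^2$. Therefore $\E\hat v\leqslant v+C(dH\,\E\hat v)^{1/2}$, and so $\E\hat v\leqslant C(v+dH)$.
\end{proof}

\subsection*{Step 2: decoupling lag by lag}

Write $\Delta=\Delta(n,h)$. For integers $s\geqslant-1$ put
\[
\beta_{(s)}=\beta_{\lfloor2^s\rfloor},\qquad u_s=h2^s/n,\qquad \ell_s(v)=\ln(e+\beta_{(s)}/v).
\]
Let $S$ be the least $s\geqslant0$ with $\beta_{(s)}\leqslant u_s$. Set $q=2^S$ and $u_*=u_{S-1}$. For $u<\beta_{(s)}$ we have $w(u)\geqslant2^s$, and hence
\begin{equation}\label{phi}
\phi(u)\geqslant\min\{1,u_s/u\}.
\end{equation}
The definition of $S$, and \eqref{phi} with $s=S-1$, give
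\begin{equation}\label{scale}
\beta_q\leqslant2u_*,\qquad u_*<\beta_{(s)}\ \text{ for }s<S,\qquad u_*\leqslant\Delta^{\nu'}.
\end{equation}

Suppose now that $\nu\leqslant2$. Put $s_*=\max\{S-2,-1\}$ and $\ell_*=\ell_{s_*}(u_*)$. Then
\begin{equation}\label{reg}
\ell_s(u_*)\leqslant C(S-s)\ell_*\ \text{ for }s<S,\qquad cu_*\ell_*\leqslant\Delta^{\nu'}\leqslant Cu_*\ell_* .
\end{equation}
Indeed, for $s<s_*$, A4 gives $\beta_{(s)}/\beta_{(s+1)}\leqslant\kappa\beta_{(S-2)}/\beta_{(S-1)}\leqslant\kappa\beta_{(s_*)}/u_*$, and the first bound follows by multiplying these ratios. Integrating \eqref{phi} with $s=s_*$ gives the lower bound on $\Delta^{\nu'}$. For the upper bound, $\phi(u)\leqslant2u_s/u$ on $[\beta_{(s+1)},\beta_{(s)})$, so $\int\phi\leqslant2u_*+2\sum_{s<S}u_s\ell_s(u_*)\leqslant Cu_*\ell_*$.

For a sequence of any length $N\leqslant n$, write $G(g)=n^{-1}\sum_{i\leqslant N}\{Pg-g(z_i)\}$.

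\begin{lem}
Let $z_1,\ldots,z_N$ satisfy A1, and suppose that its consecutive blocks of length $q$, the last possibly shorter, are independent. If $\mathcal G$ is admissible and $Pg^2\leqslant v$ on $\mathcal G$, then
\[
\Big\|\sup_g|G(g)|\Big\|_2\leqslant C\sum_{s=-1}^{S-1}\Big\{\sqrt{u_s(v\wedge\beta_{(s)})\ell_s(v)}+(S-s)u_s\ell_s(v)\Big\}.
\]
\end{lem}

\begin{proof}
Let $\mathcal P_r$ be the law under which the consecutive blocks of length $2^r$ are independent and keep their original laws. Let $\omega_r$ be the left side computed under $\mathcal P_r$. We must bound $\omega_S$. Under $\mathcal P_0$ the observations are independent, and Lemma~2 bounds $\omega_0$ by a multiple of the term $s=-1$.

Take $z\sim\mathcal P_{r+1}$. Independently in each block $c$ of length $2^{r+1}$, keep the first $2^r$ observations and replace the rest using (T2). The resulting sequence $z^*$ has law $\mathcal P_r$. For $0\leqslant s\leqslant r$, let $I_{c,s}$ contain the indices of block $c$ that follow its $2^r$th index at a lag in $[2^s,2^{s+1})$. Put
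\[
\xi_{c,s}=\sum_{i\in I_{c,s}}\one\{z_i\ne z_i^*\}\delta_{z_i},\qquad
\xi^*_{c,s}=\sum_{i\in I_{c,s}}\one\{z_i\ne z_i^*\}\delta_{z_i^*}.
\]
These measures have equal expectations, since $z_i$ and $z_i^*$ have the same law. Also $\sum_i\{g(z_i)-g(z_i^*)\}=\sum_{c,s}(\xi_{c,s}-\xi_{c,s}^*)(g)$.

For fixed $s$ there are at most $n2^{s-r}$ indices, and each is changed with probability at most $\beta_{(s)}$. Apply Lemma~2 to each of the two families, with $d=2^s$, mass bound $n2^{s-r}\beta_{(s)}$ and second-moment bound $n2^{s-r}(v\wedge\beta_{(s)})$. We obtain
\[
\omega_{r+1}-\omega_r\leqslant C\sum_{s=0}^r\Big\{2^{(s-r)/2}\sqrt{u_s(v\wedge\beta_{(s)})\ell_s(v)}+u_s\ell_s(v)\Big\}.
\]
Summing over $r<S$ proves the lemma.
\end{proof}

\begin{lem}
Let $z_1,\ldots,z_N$ satisfy A1. If $\Delta^{\nu'}\leqslant v\leqslant1$ and $T=v^{-1/\nu}$, then
\[
\E\sup_{f\in\mathcal F}|G(f\wedge T)|\leqslant CTv=Cv^{1/\nu'}.
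\]
\end{lem}

\begin{proof}
Cut the sequence into blocks of length $q$, and apply (T1) separately to the odd and the even blocks. By \eqref{scale}, the expected supremum changes by at most $T\beta_q\leqslant2Tv$. It therefore suffices to treat a sequence as in Lemma~3.

\emph{Case $\nu\leqslant2$.} The functions $g=(f\wedge T)/T$ are admissible, and $Pg^2\leqslant Pg^\nu\leqslant v$. By \eqref{scale} and \eqref{reg}, $u_s\ell_s(v)\leqslant C(S-s)2^{s-S}v$. So the sum in Lemma~3 is at most $Cv$.

\emph{Case $\nu>2$.} Let $k_*$ be the largest $k$ with $2^{-k}\geqslant u_*$. For $0\leqslant k\leqslant k_*$, let $W_k$ be the supremum of $|G(\one_A)|$ over level sets with $P(A)\leqslant2^{-k}$. Rational levels suffice here, by right continuity.

Fix $f$. For $k<k_*$, let $y_k$ be the length of the interval of $t\in[0,T]$ on which $2^{-k-1}<P(f>t)\leqslant2^{-k}$. Let $y_{k_*}\leqslant T$ be the remaining length. Since $\int\nu t^{\nu-1}P(f>t)\,dt=1$ and $T^\nu2^{-k_*}\leqslant2$, we have $\sum_k2^{-k}y_k^\nu\leqslant4$. H\"older's inequality gives
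\begin{equation}\label{hol}
|G(f\wedge T)|\leqslant\sum_ky_kW_k\leqslant2\Big\{\sum_k(2^{k/\nu}W_k)^{\nu'}\Big\}^{1/\nu'}.
\end{equation}
Now $(S-s)u_s\leqslant C\sqrt{u_su_*}$ and $u_*\leqslant2^{-k}\wedge\beta_{(s)}$. So Lemma~3 yields
\[
\|W_k\|_2\leqslant C\sum_{s<S}\sqrt{u_s(2^{-k}\wedge\beta_{(s)})}\;\ell_s(2^{-k}).
\]
Group the indices $s$ by the integer $j\geqslant0$ with $2^{-j-1}<\beta_{(s)}\leqslant2^{-j}$, and put $\phi_j=\phi(2^{-j-1})$. Within group $j$, \eqref{phi} and \eqref{scale} give $u_s\leqslant2^{-j}\phi_j$. The $u_s$ are geometric, so $\sum\sqrt{u_s}\leqslant C\sqrt{2^{-j}\phi_j}$ over the group. With $x_j=2^{-j/\nu'}\sqrt{\phi_j}$, this gives
\[
2^{k/\nu}\|W_k\|_2\leqslant C\sum_j(1+|k-j|)\,2^{(k-j)/\nu-(k-j)_+/2}\,x_j .
\]
The kernel is summable over $k-j\in\mathbb Z$, because $2<\nu<\infty$. By Young's convolution inequality and $\nu'<2$, the right side of \eqref{hol} has $L_{\nu'}$ norm at most $C(\sum_jx_j^{\nu'})^{1/\nu'}$. Finally, $\phi$ is nonincreasing, so $\sum_jx_j^{\nu'}\leqslant4\Delta^{\nu'}\leqslant4v$.
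\end{proof}

\subsection*{Step 3: the upper bounds}

\begin{proof}[Proof of Theorem 1]
Let $v$ and $T$ be as in Lemma~4. Since $f\geqslant f\wedge T$ and $P(f-T)_+\leqslant T^{1-\nu}=v^{1/\nu'}$,
\begin{equation}\label{tr}
Z\leqslant v^{1/\nu'}+\sup_f|G(f\wedge T)|.
\end{equation}
Taking $v=\Delta^{\nu'}$ gives the bound on $\E Z$.

Next put $x=\ln(e/\eta)$ and $v=\Delta^{\nu'}+mx/n$. We may assume $v\leqslant1$, as $Z\leqslant1$. Apply (T1) to the odd and the even blocks of length $m$. With probability at least $1-n\beta_m/m$, no block is changed. Each of the two decoupled sequences satisfies A1, so Lemma~4 applies to it.

The contribution $Y_c(f)$ of one block to $G(f\wedge T)$ is bounded by $B=mT/n$, and $xB\leqslant Tv$. If $\nu\leqslant2$, we may take $V=mT^2v/n$ in (T4), so that $\sqrt{xV}\leqslant Tv$. If $\nu>2$, (T3) and H\"older's inequality give
\begin{equation}\label{var}
\sum_c\mathrm{var}\,Y_c(f)\leqslant\frac4n\int_0^1(w\wedge m)\,q_f^2\leqslant\frac4n\|w\wedge m\|_{\nu/(\nu-2)} .
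\end{equation}
Apply (T4) to both sequences, and use \eqref{tr} and $2e^{-x}\leqslant\eta$.
\end{proof}

\begin{proof}[Proof of Theorem 2 and Corollary 1]
Apply Theorem~1 to the training set, with Markov's inequality in case (a). By A3, this gives $(1-\rho_t)\R(b)\leqslant\R_t(b)$ for all $b$.

The training set consists of a part before the test set and a part after it. By A1, the joint law of the three parts is within $2\beta_m$ of the product of their laws. The joint law of the two training parts is within $\beta_m$ of their product. At a cost of $3\beta_m$ in probability, we may therefore treat the test set as independent of $b_{train}$. It remains to show $\R_s(b)\leqslant(1+\rho_s)\R(b)$ for a fixed $b$.

In case (a), $\E(\R_s(b)-\R(b))_+=\E(\R(b)-\R_s(b))_+$. The level sets of one function have VC dimension at most one, so Theorem~1 and Markov's inequality apply.

In case (b), decouple the odd and the even test blocks of length $m$, at a cost of $n_s\beta_m/m$. Let $Y_c$ be the centered block contributions to the test average of the normalized loss. If $\nu\leqslant2$, the von Bahr--Esseen inequality gives
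\[
\E\Big|\sum_cY_c\Big|^\nu\leqslant2\sum_c\E|Y_c|^\nu\leqslant8(m/n_s)^{\nu-1}.
\]
If $\nu>2$, \eqref{var} holds without truncation. Markov's inequality completes the proof of Theorem~2.

Corollary~1 follows by a union bound, since $\Delta$ and $\varsigma_m$ are nonincreasing in the sample size.
\end{proof}

\begin{proof}[Proof of Corollary 2]
For a fixed support, a level set is a union of two half-spaces in $\mathbb R^{d+1}$. On $N\geqslant d+2$ points there are thus at most $\binom pd\{eN/(d+2)\}^{2(d+2)}$ traces, which gives the bound on $h$.

As in the proof of Theorem~2(a), the following hold with the stated probability:
\[
\min\{\R_t,\R_s\}\geqslant(1-r)\R\ \text{ on }\Lambda,\quad \R_t(b_0)\leqslant(1+r)\sigma^2,\quad \R_s(b_{train})\leqslant(1+r)\R(b_{train}).
\]
Hence $\R(b_{train})$ and $\R(b_{pen})$ are both at most $\sigma^2\{(1+r)/(1-r)\}^2\leqslant\sigma^2(1+16r)$. Now use $\R(b)=\sigma^2+\|b-b_0\|_\Sigma^2$ and the triangle inequality.
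\end{proof}

\subsection*{Step 4: the lower bound}

\begin{proof}[Proof of Theorem 3]
Take finitely many labels $a$, with intensities $\pi_a$ and integer lengths $d_a$. Independently for each $a$ and $t\in\mathbb Z$, start a Poisson number of \emph{spells}, with mean $\pi_a/d_a$, each covering $t,\ldots,t+d_a-1$. If exactly one spell covers $i$, let $z_i$ be its label. Otherwise let $z_i=0$. The sequence is stationary, and $P(a)=\pi_a\exp(-\sum_{a'}\pi_{a'})$.

Deleting the spells that cover both $j$ and $j+k$ makes $(z_i)_{i\leqslant j}$ and $(z_i)_{i\geqslant j+k}$ independent. Such a spell exists with probability at most $\sum_{a:d_a>k}\pi_a$. Comparing the joint law and both marginals before and after deletion, we see that A1 holds if
\begin{equation}\label{mix}
3\sum_{a:d_a>k}\pi_a\leqslant\beta_k\qquad(k\geqslant1).
\end{equation}
All lengths below are at most $q$, and $q=2u_*n/h\leqslant n$. A test set at distance more than $n$ is then independent of the sample, so the last assertion follows from the bound in expectation.

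In both cases the losses are $Q(b|\cdot)=1+f_b/\|f_b\|_\nu$, where the $f_b\geqslant0$ all have the same distribution. Write $\Gamma=\R(b_{train})-\R_n(b_{train})$.

\medskip
\emph{Case $\nu\leqslant2$.} Put $d=\lceil2^{s_*}\rceil$, $\pi=\beta_{(s_*)}/3$, $y=n\pi/(dh)$ and $M=\lceil4(e+y)/\ln(e+y)\rceil$. Use $h$ groups of $M$ labels, each with length $d$ and intensity $\pi/(hM)$. Then \eqref{mix} holds.

Let $f_b$ range over the indicators of the sets $A$ that contain one label from each group. The only level set containing two labels of one group is the whole space, and the same is true of the point $0$. So the VC dimension is at most $\max\{h,2\}=h$. Since $y$ has the order of $\beta_{(s_*)}/u_*>1$, \eqref{reg} shows that $\alpha=P(A)=e^{-\pi}\pi/M$ has the order of $\Delta^{\nu'}$.

The numbers of spells of the different labels that meet $\{1,\ldots,n\}$ are independent Poisson variables. Each has mean at most $2y/M\leqslant\frac12\ln(e+y)$. The probability that labels $2,\ldots,M$ of a group all have such a spell is therefore at most $\{1-(e+y)^{-1/2}\}^{M-1}\leqslant1/4$.

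Outside that event, the smallest count in the group is zero. On it, the smallest count is at most the total time in $\{1,\ldots,n\}$ spent in spells of label~1. This time is independent of the event and has mean $n\pi/(hM)$. Thus the set selected by $b_{train}$ has expected empirical frequency at most $\pi/(4M)\leqslant3\alpha/8$. It follows that $\E\Gamma\geqslant\frac58\alpha^{1/\nu'}$. By Markov's inequality, $\Gamma\geqslant\frac14\alpha^{1/\nu'}$ with probability at least $1/2$.

\medskip
\emph{Case $\nu>2$.} Let $J$ be the first $j$ with $\phi_j=1$. Use the labels $(j,a,\pm)$ for $0\leqslant j\leqslant J$ and $1\leqslant a\leqslant h$. Give the labels of type $j$ intensity $2^{-j}/(24h)$ and length $d_j=w(2^{-j-1})\wedge q$. If $d_j>k$ then $2^{-j}<2\beta_k$, so \eqref{mix} holds. If $w(u)>q$ then $u<\beta_q\leqslant hq/n$. Consequently $\min\{1,hd_j2^{j+1}/n\}=\phi_j$.

Put $y_j=\phi_j^{(\nu'-1)/2}$ and $\Sigma_0=\sum_{j\leqslant J}2^{-j}\phi_j^{\nu'/2}$. Since $\phi$ is nonincreasing and $\phi_J=1$, we have $\Sigma_0\geqslant\Delta^{\nu'}$. For each array of signs $b=(b_{j,a})$, define $f_b(0)=0$ and
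\[
f_b(j,a,\varepsilon)=\sum_{i<j}y_i+y_j\one\{\varepsilon=b_{j,a}\}.
\]
A level set containing a label contains all labels of higher type. If it contains both labels of a pair, it contains their whole type. So the VC dimension is again at most $h$. For $i<j\leqslant J$ we have $\phi_i\leqslant2^{i-j+1}\phi_j$. Hence $\sum_{i\leqslant j}y_i\leqslant Cy_j$ and $\|f_b\|_\nu^\nu\leqslant C\Sigma_0$.

Fix a pair $(j,a,\pm)$, and let $D_{j,a}$ be the difference of its two counts. The number $U$ of its spells meeting the sample is Poisson, with mean at most $\mu=n2^{-j}/(6hd_j)$. Let $v_c\leqslant d_j$ be the number of sample dates at which spell $c$ is the only spell present, and let $V=\sum v_c$. Then $V\leqslant d_jU$ and $\E V\geqslant d_j\mu/4$. Given the $v_c$, the signs of the spells are independent and fair. The Khintchine and Cauchy--Schwarz inequalities, with $\E U^{3/2}\leqslant\mu\sqrt{1+\mu}$ and $0/0=0$, give
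\[
\E|D_{j,a}|\geqslant c\,\E\Big(\sum v_c^2\Big)^{1/2}\geqslant c\,\E\frac V{\sqrt U}\geqslant c\,\frac{(\E V)^2}{\E(V\sqrt U)}\geqslant\frac{c\,d_j\mu}{\sqrt{1+\mu}}\geqslant c\,\frac nh\,2^{-j}\sqrt{\phi_j}.
\]
The estimator selects the less frequent label of each pair. So $\|f_b\|_\nu\Gamma$ equals $(2n)^{-1}\sum_{j,a}y_j|D_{j,a}|$ plus a centered term, namely the deviation of the average of $f_b$ over $b$. Hence
\[
\E\Gamma\geqslant c\,\Sigma_0^{1-1/\nu}\geqslant c_2\Delta .
\]

In this example the odd blocks of length $q$ are already mutually independent, as are the even blocks. No use of (T1) is needed in Lemma~4, whose proof together with \eqref{tr} gives $\|\Gamma_+\|_{\nu'}\leqslant2\|Z\|_{\nu'}\leqslant C\Delta$. H\"older's inequality now yields
\[
c_2\Delta/2\leqslant C\Delta\,\Pr(\Gamma>c_2\Delta/2)^{1/\nu},
\]
which proves the bound in probability.
\end{proof}

\end{document}
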